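\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bh}{\bm{h}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\Ch}{\mathrm{Ch}}
\DeclareMathOperator{\clip}{clip}

\title{Approximation Error Bounds of Parameterized Quantum Circuits\\ via Random Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameterized quantum circuits (PQCs) are a standard model of quantum neural networks, and a basic question is how large they must be to approximate a smooth function. Yu et al.\ bounded the width, depth and number of parameters that suffice for H\"older smooth functions, using quantum signal processing and polynomial approximations of the sign function. We give a short proof that uses neither tool. Instead of identifying the grid cell containing the input, our circuit draws a random grid point near the input and evaluates a random term of the Taylor polynomial at that point. The analysis consists of one moment estimate and Taylor's formula. We recover all of the original bounds, including their dependence on the dimension and the smoothness, and the error bound now holds on the entire cube. We also account for a scale factor that the original proof omits.
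\end{abstract}

\section{Introduction}

Many proposals in quantum machine learning represent a function by the expectation value of a \emph{parameterized quantum circuit} (PQC)~\cite{benedetti,reupload}. Universal approximation theorems show that such models are rich~\cite{schuld}, but comparing them with classical neural networks requires error bounds in terms of the circuit size. Early bounds of this kind allowed trainable classical processing before or after the circuit~\cite{goto,gonon}.

Yu et al.~\cite{yu} obtained bounds in which every trainable parameter is a gate angle. Their main result~\cite[Theorem~4]{yu} approximates a $\beta$-H\"older function of $d$ variables at the rate $K^{-\beta}$ with roughly $K^d$ parameters. Its proof builds a polynomial staircase from approximations of the sign function~\cite{low} and realizes it by quantum signal processing~\cite{gilyen}. The output is rounded classically and passed to a second circuit, which evaluates a Taylor polynomial by further signal processing and a linear combination of unitaries (LCU)~\cite{childs}. Inputs near the jumps of the staircase have to be excluded. Later constructions use global expansions and treat periodic functions~\cite{neufeld} or the $L^2$ error~\cite{tang}. They do not give this theorem.

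In this paper, we show that the staircase is unnecessary. Taylor's estimate is valid for every expansion point, so a \emph{random} point with one small moment of its distance to the input is enough. A single run of phase estimation per coordinate supplies such a point. The resulting proof has two elementary lemmas, and the only outside circuit results it needs are the textbook circuits for the Toffoli gate and the quantum Fourier transform. It also yields more: one coherent circuit, read out with a fixed scale factor, works for every input in the cube.

The ingredients have precedents. The closest is due to Drucker and de~Wolf~\cite{drucker}, who proved the first-order Jackson theorem by evaluating a function at the outcome of phase estimation. Jerbi et al.~\cite{jerbi} used phase estimation to turn angle-encoded data into bits. Tapering the control state is a standard way to improve phase estimation~\cite{rendon,patel}, and our taper is a variant of Jackson's kernel. Averaging Taylor polynomials with nonnegative weights is classical~\cite{kirov,yarotsky}. Storing expansion coefficients in amplitudes is the preparation step of LCU, used for Chebyshev series in Ref.~\cite{tang}. The table of local polynomials and the Hadamard test are retained from Ref.~\cite{yu}. Our contribution is to combine these into a short proof whose constants are uniform in the dimension and the smoothness.

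\section{Preliminaries}

\paragraph{Quantum gates.}
We use the notation of Ref.~\cite{nc}. Circuits consist of single-qubit gates and singly controlled single-qubit gates. The \emph{width} counts all qubits, including ancillas. We bound the total number of gates, which also bounds the \emph{depth}. Logarithms are binary, all implied constants are absolute, and resource bounds are read as being at least $1$.

\paragraph{Quantum measurement.}
A register \emph{holds a random variable} $z$ if measuring it in the computational basis would return $z$. No such measurement is actually made. The \emph{Hadamard test} of a unitary $V$ on a state $\ket{\phi}$ applies $V$ under the control of a new qubit in the state $\ket{+}$, and then applies a Hadamard gate to that qubit. The Pauli $Z$ expectation of the new qubit, which we label as the first, is $\operatorname{Re}\bra{\phi}V\ket{\phi}$.

\paragraph{Data re-uploading PQCs.}
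As in Ref.~\cite{yu}, each coordinate of $\bx\in[0,1]^d$ enters through possibly controlled copies of $S(x)=e^{i\theta X}$, where $\theta=\arccos x$. We need only two properties of this gate:
\begin{equation}\label{eq:S}
S(x)\ket{+}=e^{i\theta}\ket{+},\qquad \bra{0}S(x)^k\ket{0}=\cos k\theta=C_k(x),
\end{equation}
where $C_k$ is the Chebyshev polynomial of degree $k$. The output of a PQC $W$ is
\[
f_W(\bx)=\bra{0}W^\dagger(\bx)Z^{(0)}W(\bx)\ket{0},
\]
with $Z^{(0)}$ acting on the first qubit. In a \emph{nested} PQC, the output $y$ of an inner circuit is encoded in an outer circuit after a fixed map that has no trainable parameters. The resources of the two circuits are added. The nested PQC of Ref.~\cite{yu} uses the map $y\mapsto\lfloor Ky\rfloor$.

\section{Expressivity of PQCs for multivariate smooth functions}

\subsection{Explicit construction of PQCs for random polynomials}

For $K\geq2$, let $G=\{(k+\frac12)/K:0\leq k<K\}$. A point of $G$ is stored through its index $k$ in $\lceil\log K\rceil$ qubits. Given a degree $s$, put
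\[
T=\binom{s+d}{s}\leq(s+1)d^s,\qquad q=d\log K+\log T .
\]
A real polynomial of total degree at most $s$ has a unique expansion $P=\sum_{\|\ba\|_1\leq s}c_{\ba}C_{\ba}$ in the $T$ products $C_{\ba}(\bx)=\prod_jC_{\alpha_j}(x_j)$. We write $\|P\|_{\Ch}=\sum_{\ba}|c_{\ba}|$.

By Eq.~\eqref{eq:S}, a Hadamard test of encoding gates alone outputs $C_{\ba}(\bx)$. To evaluate $P$, it therefore suffices to draw $\ba$ and a sign at random. Their distribution may depend on the content of another register, which gives the following lemma. The proof is in Appendix~\ref{app:poly}.

\begin{lemma}[Random polynomials]\label{lem:poly}
Let $s\geq0$, $K\geq2$ and $\lambda>0$. For each $\bz\in G^d$, let $P_{\bz}$ be a real polynomial of degree at most $s$ with $\|P_{\bz}\|_{\Ch}\leq\lambda$. Any circuit with a register holding a random $\bz\in G^d$ can be extended to a PQC with output $\lambda^{-1}\EE P_{\bz}(\bx)$. The extension uses $O(q)$ qubits, $O(TK^dq+sT)$ gates and fewer than $4TK^d$ trainable parameters.
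\end{lemma}

\subsection{PQC approximation for H\"older smooth functions}

Let $\beta=s+r$, where $s\geq1$ is an integer and $r\in(0,1]$. The class $\cH^\beta([0,1]^d,1)$ consists of the functions whose partial derivatives of orders $0,\dots,s$ are bounded by $1$ in absolute value, and whose partial derivatives of order $s$ satisfy $|\partial^{\ba}f(\bx)-\partial^{\ba}f(\bm y)|\leq\|\bx-\bm y\|_2^r$.

\paragraph{Localization.}
We apply tapered phase estimation to $S(x)$ and round the resulting estimate of $x$ to $G$ inside the circuit. Near a cell boundary either neighboring grid point is acceptable, so no input has to be excluded.

\begin{lemma}[Random localization]\label{lem:loc}
Let $s\geq1$, $K\geq2$ and $M=\max\{1,s/4\}$. There is a circuit with $O(\log K)$ qubits, $O(K\log K)$ gates and no trainable parameters which, for every input $x\in[0,1]$, leaves a register holding a random $z\in G$ with
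\[
\EE|z-x|^{2s}\leq(M/K)^{2s}.
\]
\end{lemma}

\paragraph{Implementing the Taylor polynomial.}
We apply Lemma~\ref{lem:loc} to each coordinate, and then Lemma~\ref{lem:poly} with $P_{\bz}$ the Taylor polynomial of $f$ at $\bz$. The factor $1/s!$ in Taylor's remainder absorbs $M^\beta$, and we obtain the following.

\begin{theorem}\label{thm:single}
For every $f\in\cH^\beta([0,1]^d,1)$ and every integer $K\geq1$, there is a PQC $W$, without nesting, such that
\[
\bigl|f(\bx)-8d^sf_W(\bx)\bigr|\leq d^{(s+\beta)/2}K^{-\beta}\qquad\text{for all }\bx\in[0,1]^d .
\]
It has width $O(q)$, $O(TK^dq+sT)$ gates and fewer than $4TK^d$ trainable parameters.
\end{theorem}

The factor $8d^s$ amounts to measuring the observable $8d^sZ^{(0)}$. In the nested model it can instead be absorbed by an outer circuit of three gates, using the fixed map $y\mapsto\clip(8d^sy)$, where $\clip$ is the projection onto $[-1,1]$. This gives the main theorem of Yu et al.

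\begin{theorem}[{cf.\ \cite[Theorem~4]{yu}}]\label{thm:main}
Let $f\in\cH^\beta([0,1]^d,1)$, let $K\geq1$ be an integer and let $0<\Delta<\frac1{3K}$. Some nested PQC $W_t$ satisfies
\[
|f(\bx)-f_{W_t}(\bx)|\leq d^{s+\beta/2}K^{-\beta}\qquad\text{for all }\bx\in[0,1]^d
\]
and has
\begin{align*}
\text{width}\quad&O(d\log K+\log s+s\log d),\\
\text{depth}\quad&O\bigl(s^2d^sK^d(\log s+s\log d+d\log K)+\tfrac1\Delta\log K\bigr),\\
\text{number of parameters}\quad&O\bigl(sd^s(s+d+K^d)+\tfrac d\Delta\log K\bigr).
\end{align*}
\end{theorem}

Lemma~\ref{lem:loc} and both theorems are proved in Appendix~\ref{app:smooth}. The original statement excludes every $\bx$ that has a coordinate in an interval $(k/K-\Delta,k/K)$ with $0<k<K$. Our circuit does not depend on $\Delta$, which appears above only to match that statement.

\section{Discussion}

Some rescaling is also needed in Ref.~\cite{yu}. The LCU circuits in its Appendices~B.1 and~D.3 average $T$ unitaries, so they output the desired polynomial divided by $T$, and this factor is then dropped. Later works~\cite{neufeld,tang} display their scale factors explicitly. Ours is $8d^s$, which is independent of $f$ and $K$ and may be compared with the bound $T\leq(s+1)d^s$. Appendix~\ref{app:scale} shows that for $\beta>2$ no choice of angles removes the need for a factor, either in a single circuit of the stated size or in the original nested architecture. This is why Theorem~\ref{thm:main} uses its nesting to rescale rather than to round. As in Ref.~\cite{yu}, the theorems concern exact expectation values. Estimating $8d^sf_W(\bx)$ to accuracy $\varepsilon$ takes $O(d^{2s}/\varepsilon^2)$ runs.

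The same lemmas cover continuous functions $f:[0,1]^d\to[-1,1]$, with no scale factor. Use Lemma~\ref{lem:loc} with $s=1$, and Lemma~\ref{lem:poly} with degree $0$, $P_{\bz}=f(\bz)$ and $\lambda=1$. Suppose that $|f(\bx)-f(\bm y)|\leq\varepsilon$ whenever $\|\bx-\bm y\|_\infty\leq\delta$. Markov's inequality gives
\[
|f(\bx)-f_W(\bx)|\leq\varepsilon+2\sum_{j=1}^d\Pr[|z_j-x_j|>\delta]\leq\varepsilon+\frac{2d}{K^2\delta^2},
\]
with width $O(d\log K)$, $O(dK^d\log K)$ gates and $O(K^d)$ parameters. This recovers the universal approximation theorem of Ref.~\cite{yu}. Taking $\delta=\varepsilon/\ell$ recovers its bound for $\ell$-Lipschitz functions. A separate construction with Bernstein polynomials is therefore not needed. It would be interesting to determine the smallest scale factor compatible with the resources in Theorem~\ref{thm:single}.

\begin{thebibliography}{99}\small
\bibitem{benedetti} M.~Benedetti, E.~Lloyd, S.~Sack, and M.~Fiorentini. Parameterized quantum circuits as machine learning models. \emph{Quantum Sci.\ Technol.}, 4:043001, 2019.
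\bibitem{reupload} A.~P\'erez-Salinas, A.~Cervera-Lierta, E.~Gil-Fuster, and J.~I.~Latorre. Data re-uploading for a universal quantum classifier. \emph{Quantum}, 4:226, 2020.
\bibitem{schuld} M.~Schuld, R.~Sweke, and J.~J.~Meyer. Effect of data encoding on the expressive power of variational quantum-machine-learning models. \emph{Phys.\ Rev.\ A}, 103:032430, 2021.
\bibitem{goto} T.~Goto, Q.~H.~Tran, and K.~Nakajima. Universal approximation property of quantum machine learning models in quantum-enhanced feature spaces. \emph{Phys.\ Rev.\ Lett.}, 127:090506, 2021.
\bibitem{gonon} L.~Gonon and A.~Jacquier. Universal approximation theorem and error bounds for quantum neural networks and quantum reservoirs. arXiv:2307.12904, 2023.
\bibitem{yu} Z.~Yu, Q.~Chen, Y.~Jiao, Y.~Li, X.~Lu, X.~Wang, and J.~Z.~Yang. Non-asymptotic approximation error bounds of parameterized quantum circuits. In \emph{NeurIPS}, 2024. arXiv:2310.07528.
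\bibitem{low} G.~H.~Low and I.~L.~Chuang. Hamiltonian simulation by uniform spectral amplification. arXiv:1707.05391, 2017.
\bibitem{gilyen} A.~Gily\'en, Y.~Su, G.~H.~Low, and N.~Wiebe. Quantum singular value transformation and beyond. In \emph{STOC}, 2019.
\bibitem{childs} A.~M.~Childs and N.~Wiebe. Hamiltonian simulation using linear combinations of unitary operations. \emph{Quantum Inf.\ Comput.}, 12:901--924, 2012.
\bibitem{neufeld} A.~Neufeld, P.~Schmocker, and V.~K.~Tran. Approximation rates of quantum neural networks for periodic functions via Jackson's inequality. arXiv:2511.16149, 2025.
\bibitem{tang} J.~Tang, J.~Zhang, and X.~Sun. SAQNN: Spectral adaptive quantum neural network as a universal approximator. arXiv:2602.09718, 2026.
\bibitem{drucker} A.~Drucker and R.~de~Wolf. Uniform approximation by (quantum) polynomials. arXiv:1008.1599, 2010.
\bibitem{jerbi} S.~Jerbi, L.~J.~Fiderer, H.~Poulsen Nautrup, J.~M.~K\"ubler, H.~J.~Briegel, and V.~Dunjko. Quantum machine learning beyond kernel methods. arXiv:2110.13162, 2021.
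\bibitem{rendon} G.~Rendon, T.~Izubuchi, and Y.~Kikuchi. Effects of cosine tapering window on quantum phase estimation. arXiv:2110.09590, 2021.
\bibitem{patel} D.~Patel, S.~J.~S.~Tan, Y.~Suba\c{s}\i, and A.~T.~Sornborger. Optimal coherent quantum phase estimation via tapering. arXiv:2403.18927, 2024.
\bibitem{kirov} G.~H.~Kirov and L.~Popova. A generalization of the linear positive operators. \emph{Math.\ Balkanica}, 7:149--162, 1993.
\bibitem{yarotsky} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.
\bibitem{nc} M.~A.~Nielsen and I.~L.~Chuang. \emph{Quantum Computation and Quantum Information}. Cambridge University Press, 2010.
\bibitem{grover} L.~Grover and T.~Rudolph. Creating superpositions that correspond to efficiently integrable probability distributions. arXiv:quant-ph/0208112, 2002.
\end{thebibliography}

\clearpage
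\begin{center}\textbf{\Large Supplementary Material}\end{center}
\appendix
\numberwithin{equation}{section}

\section{Preliminaries}

We use three standard circuits.

\paragraph{Conditioning~\cite[Sec.~4.3]{nc}.}
A block of $g$ single-qubit gates can be conditioned on $m$ other qubits containing a prescribed string, using $O(m+g)$ gates and $m$ reusable ancillas. Compute the condition into one ancilla by NOT gates and a chain of Toffoli gates, control the block on that ancilla, and undo the chain. Each Toffoli gate costs $O(1)$ gates.

\paragraph{Loading~\cite{grover}.}
For any distribution $p$ on $m$-bit strings, the state $\sum_v\sqrt{p(v)}\ket{v}$ is prepared by $2^m-1$ conditioned $R_Y$ rotations. Treat the qubits in order. For each value of the preceding bits, rotate the next qubit according to its conditional distribution.

\paragraph{Fourier transform~\cite[Sec.~5.1]{nc}.}
For $N=2^m$, the map $\ket{k}\mapsto N^{-1/2}\sum_{y=0}^{N-1}e^{-2\pi iky/N}\ket{y}$ has an exact circuit with $O(m^2)$ gates.

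\section{Implementing random polynomials using PQCs}\label{app:poly}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Write $P_{\bz}=\sum_{\ba}c_{\bz,\ba}C_{\ba}$. Let $p_{\bz}(\ba,0)$ and $p_{\bz}(\ba,1)$ be the positive and negative parts of $c_{\bz,\ba}/\lambda$. These $2T$ numbers sum to at most $1$. Add the same amount to each so that they sum to $1$. Then $p_{\bz}$ is a probability distribution with
\[
p_{\bz}(\ba,0)-p_{\bz}(\ba,1)=c_{\bz,\ba}/\lambda .
\]
For each $\bz\in G^d$, conditioned on the given register containing $\bz$, load $p_{\bz}$ into a common new register of $\lceil\log T\rceil+1$ qubits. Add $d$ qubits in the state $\ket{0}$ and apply the Hadamard test of
\[
V(\bx)=\sum_{\ba,b}(-1)^b\ket{\ba,b}\!\bra{\ba,b}\otimes\bigotimes_{j=1}^dS(x_j)^{\alpha_j},
\]
extended by the identity on unused labels. Since $V(\bx)$ is block diagonal, Eq.~\eqref{eq:S} shows that the output is
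\[
\EE\sum_{\ba,b}p_{\bz}(\ba,b)(-1)^bC_{\ba}(\bx)=\lambda^{-1}\EE P_{\bz}(\bx).
\]
Loading uses fewer than $4TK^d$ rotations, each conditioned on $O(q)$ qubits. Their angles are the only trainable parameters. The controlled $V(\bx)$ consists of $T$ blocks, one for each $\ba$. A block has one $Z$ gate and at most $s$ encoding gates, and is conditioned on $O(q)$ qubits. In total we use $O(TK^dq+sT)$ gates and, since $d\leq q$, $O(q)$ qubits.
\end{proof}

\section{Approximating smooth functions via PQCs}\label{app:smooth}

\subsection{Localization via phase estimation}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
Let $N$ be the power of two in $[48K,96K)$ and let $L=\lceil N/(2s)\rceil$. With $D_m(w)=1+w+\dots+w^{m-1}$, define
\[
A(w)=D_{N/2}(w)\Bigl(\frac{D_L(w)}{L}\Bigr)^{s}=\sum_ka_kw^k .
\]
Since $s(L-1)<N/2$, the degree of $A$ is less than $N$. Its coefficients are nonnegative and sum to $A(1)=N/2$, so $\|a\|_2^2\geq N/4$ by the Cauchy--Schwarz inequality.

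The circuit has four steps.
\begin{enumerate}
\item Load $\|a\|_2^{-1}\sum_ka_k\ket{k}$ on $\log N$ qubits.
\item Apply $S(x)^k$ to a qubit in the state $\ket{+}$, using $2^l$ copies of $S(x)$ controlled by bit $l$ of $k$. This multiplies $\ket{k}$ by $e^{ik\theta}$, where $\theta=\arccos x$.
\item Apply the Fourier transform, and call the content of the register $y$.
\item For each value of $y$, use conditioned NOT gates to write in a new register a point $z\in G$ nearest to $\tilde x=\max\{0,\cos(2\pi y/N)\}$.
\end{enumerate}
Each step uses $O(N\log N)=O(K\log K)$ gates and $O(\log K)$ qubits.

Put $w_y=e^{i(\theta-2\pi y/N)}$. The value $y$ has probability
\[
\frac{|A(w_y)|^2}{N\|a\|_2^2}\leq\frac{4}{N^2}|A(w_y)|^2 .
\]
On the unit circle, $|1-w|\,|D_L(w)|=|1-w^L|\leq2$. Parseval's identity gives $\sum_y|D_{N/2}(w_y)|^2=N^2/2$. Hence
\begin{equation}\label{eq:moment}
\EE|1-w_y|^{2s}\leq\frac4{N^2}\Bigl(\frac2L\Bigr)^{2s}\sum_{y=0}^{N-1}|D_{N/2}(w_y)|^2=2\Bigl(\frac2L\Bigr)^{2s}\leq\Bigl(\frac{s}{8K}\Bigr)^{2s},
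\end{equation}
where the last step uses $2/L\leq s/(12K)$ and $2\leq(3/2)^{2s}$.

Since $x=\cos\theta\geq0$, we have $|\tilde x-x|\leq|\cos(2\pi y/N)-\cos\theta|\leq|1-w_y|$. Also $|z-\tilde x|\leq1/(2K)$. Minkowski's inequality and Eq.~\eqref{eq:moment} now give
\[
\bigl(\EE|z-x|^{2s}\bigr)^{1/(2s)}\leq\frac1{2K}+\frac s{8K}\leq\frac MK. \qedhere
\]
\end{proof}

\subsection{Implementing the Taylor polynomial}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
If $K=1$, a single Hadamard gate suffices, because its output is $0$ and $|f|\leq1$. Let $K\geq2$. For $\bz\in G^d$ write $\bh=\bx-\bz$, and let
\[
P_{\bz}(\bx)=\sum_{k=0}^s\frac1{k!}\sum_{j_1,\dots,j_k=1}^d\partial_{j_1}\cdots\partial_{j_k}f(\bz)\,h_{j_1}\cdots h_{j_k}
\]
be the Taylor polynomial. The identity $xC_k(x)=\frac12\bigl(C_{k+1}(x)+C_{|k-1|}(x)\bigr)$ shows that multiplying a polynomial by $h_j=x_j-z_j$ at most doubles its norm $\|\cdot\|_{\Ch}$. Therefore
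\[
\|P_{\bz}\|_{\Ch}\leq\sum_{k=0}^s\frac{(2d)^k}{k!}\leq e^2d^s<8d^s .
\]
Let $W$ consist of the circuit of Lemma~\ref{lem:loc} for each coordinate, followed by that of Lemma~\ref{lem:poly} with $\lambda=8d^s$. Then $8d^sf_W(\bx)=\EE P_{\bz}(\bx)$. Localization adds $O(d\log K)=O(q)$ qubits and $O(dK\log K)=O(K^dq)$ gates, so the resource bounds hold.

For the error, apply Taylor's formula with Lagrange's remainder to $g(t)=f(\bz+t\bh)$. For some $\tau\in(0,1)$, the H\"older condition gives
\[
|f(\bx)-P_{\bz}(\bx)|=\frac{|g^{(s)}(\tau)-g^{(s)}(0)|}{s!}\leq\frac{\|\bh\|_1^s\,\|\bh\|_2^r}{s!}\leq\frac{d^{s/2}}{s!}\|\bh\|_2^\beta .
\]
By convexity and Lemma~\ref{lem:loc},
\[
\EE\|\bh\|_2^{2s}\leq d^{s-1}\sum_{j=1}^d\EE h_j^{2s}\leq(\sqrt d\,M/K)^{2s}.
\]
As $\beta\leq s+1\leq2s$, Jensen's inequality yields $\EE\|\bh\|_2^\beta\leq(\sqrt d\,M/K)^\beta$. Thus
\[
|f(\bx)-\EE P_{\bz}(\bx)|\leq\frac{M^\beta}{s!}\,d^{(s+\beta)/2}K^{-\beta}.
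\]
It remains to check that $M^\beta\leq s!$. For $s\leq4$ we have $M=1$. For $s>4$, the inequality $(4/e)^s\geq(5/4)^s\geq s/4$ gives $s!\geq(s/e)^s\geq(s/4)^{s+1}\geq M^\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $W$ from Theorem~\ref{thm:single} as the inner circuit. The outer circuit is the Hadamard test of $S(u)$ on $\ket{0}$, where $u=\clip(8d^sf_W(\bx))$. By Eq.~\eqref{eq:S}, its output is $f_{W_t}(\bx)=u$. Since $f(\bx)\in[-1,1]$, clipping does not increase the error, so
\[
|f(\bx)-f_{W_t}(\bx)|\leq d^{(s+\beta)/2}K^{-\beta}\leq d^{s+\beta/2}K^{-\beta}.
\]
For $K=1$ the circuit has constant size. For $K\geq2$, the bound $T\leq2sd^s$ gives $q=O(d\log K+\log s+s\log d)$. The width is $O(q)$, the depth is $O(sd^sK^dq+s^2d^s)$, and there are $O(sd^sK^d)$ trainable parameters. All three are within the stated bounds.
\end{proof}

\section{Necessity of a scale factor}\label{app:scale}

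This appendix supports the Discussion and is not used in the proofs above.

\begin{proposition}
Let $n\geq K\geq1$. Suppose that $U(x)$ consists of gates independent of $x$ and at most $n$ possibly controlled copies of $S(x)$. Then
\[
\varepsilon:=\max_{0\leq x\leq1/(2K)}|1-x-f_U(x)|\geq\frac1{192n^2}.
\]
\end{proposition}

\begin{proof}
For real $t$, let $F(t)$ be the output when each $S(x)$ is replaced by $e^{i(\pi/2-t)X}$. Then $F\leq1$ everywhere, and $F(t)=f_U(\sin t)$ on $[0,\pi/2]$. The product defining $F$ has at most $2n$ factors that depend on $t$, and their derivatives have norm at most $1$. Hence $|F''|\leq4n^2$. For $t=1/(16n^2)$ we obtain
\[
-\frac t4=-4n^2t^2\leq F(t)+F(-t)-2F(0)\leq(1-\sin t+\varepsilon)+1-2(1-\varepsilon)\leq3\varepsilon-\frac t2 .
\]
Therefore $\varepsilon\geq t/12$.
\end{proof}

The function $1-x$ belongs to $\cH^\beta([0,1],1)$ for every $\beta>1$. Fix $\beta>2$, $d=1$ and $\Delta=1/(4K)$. A circuit with the width and depth in Theorem~\ref{thm:main} has $O(K\log^2K)$ gates. Without nesting or rescaling, its error on $[0,1/(2K)]$ is therefore at least of order $K^{-2}\log^{-4}K$, which exceeds $K^{-\beta}$ for large $K$. The same holds for an outer circuit that receives the cell index $\eta$ and the gates $S(x-\eta/K)$, as in Ref.~\cite{yu}, because $\eta=0$ throughout this interval.

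\end{document}
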